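# Exact Delay-Optimal Scheduling of an Energy Harvesting Sensor over a Markov Channel Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sensor that uses harvested energy to send delay-sensitive packets over a lossy channel, and ask how complicated its optimal scheduling policy can be. The sensor is fixed: it has Bernoulli(1/10) traffic, a constant harvest, and a battery that holds one transmission and recharges in two slots. The channel is an observed, irreducible, finite Markov chain whose states share three loss rates. We prove that (i) with an unbounded buffer, no algorithm can decide whether a given rational delay target can be met, under either the average or the discounted criterion; (ii) with an unbounded buffer and discounting, the optimal action as a function of the backlog can trace any computation, and it is undecidable whether a threshold rule is optimal in a given channel state; and (iii) with discounting and a finite buffer whose size is given in binary, deciding the optimal action is EXPTIME-complete. These results concern exact optimization and do not rule out approximation.

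## I. Introduction

A sensor powered by harvested energy must choose between transmitting now and saving its charge for a better channel. This choice is usually modeled as a Markov decision process (MDP). Since the sensor has little memory or computing power, one would like a theorem that reduces the optimal policy to a few thresholds.

One line of work seeks such theorems. Monotone policies are optimal in several transmission problems [2], [3]. Sharma, Mastronarde, and Chakareski [1] formulate the delay-sensitive energy harvesting scheduling (DSEHS) problem. They study monotonicity, convexity, and submodularity of its value function for arbitrary Markov channel dynamics, with compact representation and fast learning as goals. For a related variable-rate model, Sayedana and Mahajan [4] give finite examples in which the optimal policy is not monotone. Such examples leave open whether some richer finite description always exists.

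A second line of work proves hardness for systems with much more freedom. Optimal control of closed multiclass networks is EXPTIME-complete [5], and stability of multiclass networks under given priority rules is undecidable [6]. Balaji et al. [7] prove EXPTIME-completeness for general finite-horizon MDPs. Piribauer and Baier [8] show that several problems on one-counter MDPs are at least as hard as the Positivity problem for linear recurrences. These reductions design the routing or the effect of each action. In the DSEHS problem there is one queue, the action has no effect on the channel, and the cost is the backlog.

We show that this restricted problem is already undecidable. We use the model of [1], except that several channel states may have the same loss rate. Our contributions are as follows:

- With an unbounded buffer, it is undecidable whether the minimum average or discounted backlog is at most a given rational number (Proposition 2).
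- With an unbounded buffer and discounting, optimal actions reproduce the signs of any iteration $y\mapsto(By)^+$, and optimality of a threshold rule in a given channel state is undecidable (Propositions 1 and 3).
- With discounting and buffer size $N_b$, deciding the optimal action is EXPTIME-complete and requires time at least a fixed power of $N_b$ (Proposition 4).

We take from [8] the idea of storing a scaled recurrence in differences of optimal values along a counter. Encoding a machine's memory in the digits of a piecewise linear iteration is due to Siegelmann and Sontag [9]. The main new step is a channel on which transmitting and waiting tie exactly, whatever the continuation value. Small correlations in the channel then break the tie in a programmable way.

Section II gives the model and Section III the optimization problem. Section IV presents the results, and Section V concludes. Proofs are in the appendix.

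## II. Wireless Sensor Model

The state in slot $n$ is $(b^n,e^n,h^n)$: the backlog, battery level, and channel state. The scheduler observes it and either transmits one packet ($a^n=1$) or idles ($a^n=0$).

### A. Channel model

The channel is a finite Markov chain with rational transition probabilities and initial law. A packet sent in state $h$ is lost with probability $q(h)$. In [1], distinct states have distinct loss rates. We allow equal rates, so a state may carry information about future conditions beyond the present loss rate. Our construction uses this freedom.

### B. Energy harvesting model

The battery evolves as
$$e^{n+1}=\min(e^n-a^ne_{\rm TX}+e_H^n,\,N_e),$$
and transmission requires $e^n\ge e_{\rm TX}$. We fix $N_e=e_{\rm TX}=2$, $e_H^n=1$, and $e^0=2$. The energy constraint then says only that **the sensor cannot transmit in two consecutive slots**. The same constraint arises whenever $N_e=e_{\rm TX}$ and a random harvest takes values in $[e_{\rm TX}/2,e_{\rm TX})$.

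### C. Traffic model

Arrivals $l^n$ are i.i.d. Bernoulli with mean $\lambda=1/10$. Transmission requires $b^n>0$. If $f^n$ indicates a successful transmission, then
$$b^{n+1}=\min(b^n-f^n+l^n,\,N_b),\qquad b^0=0.$$
We take $N_b=\infty$ except in Proposition 4. There, as in [1], each overflow costs a fixed rational $\eta\ge0$.

## III. The Delay-Sensitive Energy Harvesting Scheduling Problem

Fix a rational $\gamma\in(0,1]$. Let $J^*$ be the infimum, over all causal and possibly randomized policies, of
$$(1-\gamma)\,\mathbb E\sum_{n\ge0}\gamma^nb^n\quad(\gamma<1),\qquad \limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{m<n}b^m\quad(\gamma=1).$$
The first is the normalized objective of [1]. By Little's law, the second is $\lambda$ times the average delay.

For $\gamma<1$, let $Q^*$ be the optimal action-value function for the unnormalized discounted cost [11]. For $b\ge1$, define the *action gap*
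$$\Gamma(b,h)=Q^*((b,2,h),1)-Q^*((b,2,h),0).$$
An optimal policy is a stationary policy that minimizes $Q^*$ in every state. It transmits where $\Gamma<0$ and idles where $\Gamma>0$.

Put $p=\gamma/(2+2\gamma)$. A channel is *admissible* if it is irreducible and all its loss rates lie in $\{0,1-p,1\}$. For average delay these rates are $0$, $3/4$, and $1$.

## IV. Structural Properties

We need two definitions. We write $\|\cdot\|$ for the maximum absolute row sum of a matrix, $|y|$ for the sum of the entries of $y\ge0$, and $\mathbf 1_m$ for the indicator of backlog $m$.

**Definition 1 (Rectified iteration).** Given a rational $d\times d$ matrix $B$ and a rational vector $y^0\ge0$, set $y^{n+1}=(By^n)^+$, with the positive part taken entrywise.

**Definition 2 (Queue machine).** A queue machine has a finite control and a nonempty word over a finite alphabet. Each step deletes the first symbol, appends one or two symbols, and updates the control. These choices are determined by the control state and the deleted symbol. The machine *halts* when it enters a designated absorbing control state; it continues to take steps afterward.

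These are the clockwise Turing machines of Neary and Woods, which simulate one-tape Turing machines with quadratic overhead [10].

Section IV-A builds a channel from a matrix $M$. Section IV-B solves the resulting MDP. Section IV-C chooses $M$ so that the solution runs a queue machine.

### A. Properties of the Cost and Transition Probability Functions

Call a slot *good*, *dead*, or a *gate* if its success probability is $1$, $0$, or $p$, respectively. We write sequences of good and dead slots as binary words. An entry $x\in[0,1]$ in a word stands for a slot that is independently good with probability $x$ and dead otherwise.

Set
$$\omega=\gamma\lambda,\qquad \ell=1+\gamma(1-\lambda),\qquad \sigma=\frac{\ell-1}{\ell-\omega\ell^2}.$$
Since $\omega\ell^2<1<\ell$, we have $0<\sigma<1$. We use three laws on words.

- Under $G$, we concatenate independent *blocks*, equal to $10$ with probability $\sigma$ and to $0$ otherwise. We stop after each block with probability $1/2$.
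- Put $z=1-\lambda$, $w_L=0100100$, and $w_S=0z0z0$. Under $G_0$, the word is $p\,0\,w_L$ with probability $1/(1+\gamma)$ and $p\,0\,w_S$ otherwise.
- $G_1=(G-\varepsilon G_0)/(1-\varepsilon)$.

Here $\varepsilon\in(0,1/2)$ is a small rational depending only on $\gamma$. Words from $G_0$ consist of at most seven blocks. Thus $G_1$ is a probability law for small $\varepsilon$, and it is proportional to $G$ on longer words. A finite chain with rational probabilities therefore generates it.

Let $I$ be a nonempty finite set of labels, and let $M$ be a rational $I\times I$ matrix with
$$\|M\|\le\frac{\nu}{2},\qquad \nu=\frac{\varepsilon\gamma^9(1-\lambda)^9}{(1+\gamma)(|I|+1)}.\tag{1}$$
The channel is a sequence of *frames* with i.i.d. types. Each type in $I\cup\{\emptyset\}$ has probability $\varepsilon/(|I|+1)$. The remaining type is called *filler*.

A filler frame has law $G_1$, and a frame of type $\emptyset$ has law $G_0$. A frame of type $i\in I$ starts with a gate. If the next frame has type $j$, the gate is followed by $\theta_{ij}\,w_L$ with probability $1/(1+\gamma)$ and by $0\,w_S$ otherwise, where
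$$\theta_{ij}=\frac12+\frac{M_{ij}}{\nu}\ \ (j\in I),\qquad \theta_{i\emptyset}=\frac12-\sum_{j\in I}\frac{M_{ij}}\nu,\qquad \theta_{i,\rm filler}=\frac12 .$$

At a gate, the channel state is the label $i$ alone. In the rest of that frame, it records the remaining word and the next type. In other frames it records the state of the word generator. The channel starts at the beginning of a frame of random type. After unreachable states are deleted, it is admissible and has $O(|I|)$ states.

A *normal* policy chooses *send* or *wait* at each gate. Send means using the gate and skipping the next slot. Wait means skipping the gate. Apart from this, the policy uses every good slot and no dead slot. Using a slot has no effect if the buffer is empty.

**Lemma 1.** *For every policy there is a normal policy whose backlog is never larger under a suitable coupling. If they start at a gate with positive backlog, they take the same first action.*

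For a constant $J$, define
$$T_xF(b)=b-J+\gamma\,\mathbb E F((b-f)^++l),\qquad f\sim{\rm Bernoulli}(x).$$
Write $T_{x_1\dots x_k}=T_{x_1}\cdots T_{x_k}$. Let $T_G,T_{G_0},T_{G_1}$ be the averages of these operators under the three laws. Sending at a gate gives the operator $T_{G_0}$. When $M=0$, waiting gives
$$T_{\rm wait}=\frac{T_{0\,\frac12\,w_L}+\gamma\,T_{0\,0\,w_S}}{1+\gamma}.$$
The difference $A[F]=T_{G_0}F-T_{\rm wait}F$ does not depend on $J$.

**Lemma 2.** *For every $F$, we have $A[F](b)=0$ for all $b\ge3$. If $F$ is non-decreasing, then $A[F](0)>0$, $A[F](1)<0$, and $A[F](2)<0$.*

### B. Properties of the Value Function

For a bounded function $\varrho$, put $Z(\varrho)=\sum_{b\ge12}\omega^b\varrho(b)$. The filler frames ensure that savings at large backlogs affect the total cost only through this sum.

**Lemma 3.** *For each bounded $\varrho$ there are a constant $J$ and a function $F$ of polynomial growth such that*
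$$F=T_GF-\varrho,\qquad F(0)=0,$$
*with the following properties.*

1. *$J,F(0),\dots,F(11)$ are affine functions of $\varrho(0),\dots,\varrho(11),Z(\varrho)$, with rational coefficients depending only on $\gamma$.*
2. *The coefficient of $Z(\varrho)$ in $J$ is negative.*
3. *If $\varrho=0$, then $F$ is non-decreasing.*

Let $X_b^x$ be the backlog after the word $0\,x\,w_L$, starting from $b$ and using every good slot. Define
$$Ku(b)=(1-\lambda)^{-9}\,\mathbb E\big[u(X_b^1)-u(X_b^0)\big].$$
Consider the following equations for functions $R_i$, $i\in I$, where $(MR)_i=\sum_jM_{ij}R_j$:
$$R_i(b)=\begin{cases}1+K(MR)_i(0),&b=0,\\ 0,&b=1,2,\\ [K(MR)_i(b)]^+,&b\ge3.\end{cases}\tag{2}$$
The operator $K$ has supremum norm at most $6$, and $6\|M\|\le\varepsilon$. Hence the right side is a contraction. Its unique bounded fixed point satisfies $0\le R_i\le2$ and $|K(MR)_i|\le2\varepsilon$. Put
$$\rho=\frac{\varepsilon}{|I|+1}\sum_{i\in I}R_i .$$
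Then $0\le\rho\le2\varepsilon$ and $0\le Z(\rho)\le\varepsilon$.

**Lemma 4.** *There are $\varepsilon>0$ and $\alpha_0>0$, depending only on $\gamma$, such that the following hold for all $I$ and $M$ satisfying (1).*

1. *The infimum $J^*$ is attained and equals $\Psi(Z(\rho))$. Here $\Psi$ is a ratio of affine functions and is strictly decreasing on $[0,2\varepsilon]$. If $\rho(0),\dots,\rho(11)$ are rational, its coefficients are rational and computable from them.*
2. *If $\gamma<1$, there is $\alpha\ge\alpha_0$ such that, for every $i\in I$,*
$$\Gamma(b,i)<0\quad(b=1,2),\qquad \Gamma(b,i)=\alpha K(MR)_i(b)\quad(b\ge3).$$

### C. Properties of the Optimal Policy and the Minimum Delay

The next lemma embeds a rectified iteration in (2), at one step per three packets of backlog.

**Lemma 5.** *Take $|I|=5d+17$, $\zeta=\nu/28$, and $\kappa=80/243$. Suppose $\|B\|\le\kappa\zeta$ and $y^0\in[0,1]^d$. One can compute in polynomial time a matrix $M$ satisfying (1) with the following properties.*

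1. *There are labels $(k,\phi)$, with $1\le k\le d$ and $\phi$ taken modulo $5$, such that for all $n\ge0$,*
$$K(MR)_{(k,n+1)}(3n+15)=\zeta^5(By^n)_k .$$
2. *The values $\rho(0),\dots,\rho(11)$ are computable rationals. There are computable rationals $Z_1$ and $Z_2\in(0,\varepsilon/2]$ with*
$$Z(\rho)=Z_1+Z_2\sum_{n\ge0}\omega^{3n}|y^n| .$$
3. *For any chosen $k$, changing one row $o$ gives a second matrix satisfying (1). For this matrix, $K(MR)_o=0$ if $y_k^n=0$ for all $n$. If instead $y_k^n>0$ for infinitely many multiples $n$ of $5$, then $K(MR)_o$ takes both strict signs infinitely often.*

To reach a statement about delay, we need a simulation whose total mass is known in advance unless the machine halts.

**Lemma 6.** *For each queue machine there is a dimension $d$ with the following property. For every $c>0$ there are a rational matrix $B$ with $\|B\|\le c$ and constants $C,\beta>1$. From any input word one can compute in polynomial time $y^0\in[0,1]^d$ and a rational $\Sigma_0$ such that:*

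1. *$\Sigma_0-\sum_{n\ge0}|y^n|$ lies in $[0,2]$, and is zero exactly when the machine never halts.*
2. *For $n\ge1$, $(By^{3n-1})_1$ equals $-\beta^{-2n}/C$ if the machine has halted by step $n$, and $+\beta^{-2n}/C$ otherwise.*
3. *$y_2^m>0$ exactly when $m=3n$ and the machine has halted by step $n$.*

We can now state the main results. All concern the sensor of Section II and a fixed rational $\gamma$.

**Proposition 1 (Universality).** *Let $\gamma<1$ and $N_b=\infty$. From any rectified iteration in dimension $d$, one can construct in polynomial time an admissible channel with $O(d)$ states, including states $(k,\phi)$, such that*
$$\operatorname{sign}\Gamma\big(3n+15,\ (k,(n+1)\bmod5)\big)=\operatorname{sign}(By^n)_k$$
*for all $n\ge0$ and $1\le k\le d$.*

**Proposition 2 (Minimum delay).** *Let $\gamma\in(0,1]$ and $N_b=\infty$. There is a constant $N_h$ for which the following problem is undecidable: given an admissible channel with at most $N_h$ states and a rational $\bar J$, is $J^*\le\bar J$?*

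**Proposition 3 (Threshold structure).** *Let $\gamma<1$ and $N_b=\infty$. There is a constant $N_h$ such that, given an admissible channel with at most $N_h$ states and a state $h$, each of the following is undecidable: whether some optimal policy, restricted to the states $(b,2,h)$ with $b\ge1$,*

1. *always transmits;*
2. *is a threshold rule in $b$;*
3. *changes its action only finitely many times.*

**Proposition 4 (Finite buffers).** *Let $\gamma<1$. Given an admissible channel, a state $h$, and integers $1\le b\le N_b$ in binary, deciding whether it is optimal to transmit at $(b,2,h)$ is EXPTIME-complete. Moreover, for some $c>0$, no deterministic algorithm decides this in time $N_b^{\,c}$ times a polynomial in the input length. Both statements hold with a bounded number of channel states.*

Proposition 2 excludes any general formula for the minimum delay whose value can be effectively compared with a rational number. Proposition 4 shows that the polynomial dependence of dynamic programming on the buffer size cannot be made polylogarithmic.

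The intermediate loss rate is needed for these results. If all loss rates are $0$ or $1$, using every available good slot minimizes each departure time, by induction, and is optimal.

The exact ties are also needed for Proposition 3. For $\gamma<1$, the cost is a constant minus $\sum_n\gamma^{n+1}f^n/(1-\gamma)$, and a backlog of $b$ stays positive for $b$ slots. Thus $\Gamma(b,h)$ is within $2\gamma^{b+1}/(1-\gamma)^2$ of the gap for a permanently backlogged sensor. If the latter gap is nonzero, the optimal action is eventually constant in $b$. If it is zero, a wrong action at backlog $b$ costs exponentially little.

## V. Conclusion

A single queue with a one-transmission battery and an observed Markov channel is enough to make exact delay optimization undecidable. Under discounting, its optimal policy can carry out any computation along the backlog axis. A general algorithmic theory of such policies must therefore restrict the channel dynamics or accept approximation. We have not settled the case of Bernoulli harvests with $e_{\rm TX}=1$, or the case in which all channel states have distinct loss rates.

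## Appendix

### A. Proof of Lemma 1

Every frame ends with a dead slot. Every good slot starts a frame, follows a dead slot, or follows a gate. Hence normal policies are feasible.

Given any policy, simulate a copy of it on the same arrivals and channel states. Choose send exactly when the copy transmits at the gate. Give the copy the true outcome of that transmission, or an independently drawn outcome if the real buffer is empty.

Whenever the copy delivers a packet, so does the normal policy, unless its buffer is empty. In the slot after a gate, this holds because the copy cannot also have transmitted at the gate. The backlog comparison follows by induction. ∎

### B. Proof of Lemma 2

Define
$$\nabla F(b)=F(b+1)-F(b),\qquad Lg(b)=\mathbb Eg(b+l),\qquad Ug=1+\gamma g .$$
Let $Sg(b)=g(b-1)$ for $b\ge1$, and $Sg(0)=0$. Then $\nabla T_xF=D_x\nabla F$, where
$$D_xg=1+\gamma(1-x+xS)Lg .$$
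These operators preserve order. We compose them along words as we did for $T_x$.

On $b\ge1$ we have $SLg=(\lambda+zS)g$. Expanding both sides therefore gives
$$D_{100}\,g=1+\gamma+\gamma^2+\gamma^3(\lambda+zS)L^2g=UD_{z0}\,g\qquad(b\ge1).\tag{3}$$
At $b=0$, $D_{100}g$ equals $1$, while $UD_{z0}g\ge1+\gamma$ if $g\ge0$. Also,
$$D_xUg=UD_xg-\gamma x\mathbf 1_0.\tag{4}$$

Let $g=\nabla F$. If $g\ge0$, then
$$D_{100}D_{100}\,g\le D_{100}UD_{z0}\,g\le UD_{z0}UD_{z0}\,g\le U^2D_{z0}D_{z0}\,g .$$
The first inequality is strict at $b=1$, and the second is strict at $b=0$. For $b\ge2$, all three are equalities for arbitrary $g$.

Apply $D_0$, which commutes with $U$ by (4). With $g_L=D_{w_L}g$ and $g_S=D_{w_S}g$, we find that $g_L-U^2g_S$ always vanishes on $b\ge2$. If $g\ge0$, it is negative at $0$ and $1$.

For any $H$ and $b\ge1$,
$$\begin{aligned}(T_{00}H-T_{p0}H)(b)&=p\gamma+p\gamma^2L^2\nabla H(b-1),\\ (T_{00}H-T_{0\frac12}H)(b)&=\tfrac12\gamma^2L^2\nabla H(b-1).\end{aligned}$$
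Apply these with $H=T_{w_L}F$ and $H=T_{w_S}F$, and substitute $p=\gamma/(2+2\gamma)$. This gives
$$A[F](b)=\frac{\gamma^2}{2(1+\gamma)^2}\,L^2\big(g_L-U^2g_S\big)(b-1),$$
which proves the claims for $b\ge1$. At $b=0$, sending does nothing, so
$$A[F](0)=\frac{\gamma^2\lambda}{2(1+\gamma)}\,Lg_L(0).$$
This is positive when $g\ge0$, since then $g_L\ge1$. ∎

### C. Proof of Lemma 3

Write the operator for one block as
$$\mathcal BH=(1-\sigma)T_0H+\sigma T_{10}H=c-\tau J+\Pi H .$$
Here $\tau=1+\sigma\gamma$, the cost $c(b)$ is affine for $b\ge1$, and $\Pi$ is the discounted transition kernel. We have $T_G=\sum_{k\ge1}2^{-k}\mathcal B^k$.

It suffices to find $H$ of polynomial growth with
$$H=\mathcal BH-\varrho/2,\qquad H(0)=\varrho(0)/2.\tag{5}$$
Indeed, put $F=H-\varrho/2$ and $Y=\mathcal BH=F+\varrho$. Then $H=(F+Y)/2$, so $Y=\frac12\mathcal BF+\frac12\mathcal BY$. Iterating gives $Y=T_GF$.

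From $b\ge1$, a block changes the backlog by $-1$, $0$, or $1$. Call the corresponding discounted weights $p_-,p_0,p_+$. The choice of $\sigma$ gives
$$p_-\omega+p_0+p_+/\omega=(1-\sigma)\ell+\sigma\omega\ell^2=1 .$$
Thus $\omega$ is a root of $p_-x^2+(p_0-1)x+p_+$. This polynomial is nonpositive at $1$, so its other root $p_+/(p_-\omega)$ is at least $1$. When $\gamma=1$, that root equals $1$. Then $p_+/p_-=\omega<1$, so the drift is negative.

Start the block chain at $b$ and stop it on its first visit to $0$ after at least one block. Let $W(b,b')$ be the expected discounted number of visits to $b'$ before stopping, including the initial one. Let $v(b)$ be the expected discount at stopping, counted as zero if the chain never stops. Define
$$H(b)=\sum_{b'}W(b,b')\big(c(b')-\tau J-\varrho(b')/2\big)+v(b)\varrho(0)/2.\tag{6}$$
Discounting, or the negative drift when $\gamma=1$, makes this finite and of polynomial growth. Choose $J$ so that $H(0)=\varrho(0)/2$. First-step analysis then gives (5).

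Fix $b\le11$. The sequence $W(b,\cdot)$ is summable, and for $m\ge12$ it satisfies
$$W(b,m)=p_+W(b,m-1)+p_0W(b,m)+p_-W(b,m+1).$$
Consequently $W(b,m)=W(b,11)\,\omega^{m-11}$ for $m\ge11$.

Substitute this into the balance equations for $m\le11$. The result is the rational linear system for a finite chain killed on entering $0$, in which the upward move from $11$ is replaced by a loop of weight $p_-\omega\le p_+$. Since $0$ is reachable from every state, this system is nonsingular. Hence $W(b,\cdot)$ and $v(b)$ are rational.

Equation (6) now gives claim 1. It also gives claim 2, since $W(0,11)>0$.

Finally, let $\varrho=0$ and run two queues from $b$ and $b+1$ on the same inputs. They differ by one until they merge. Iterating (5) shows that $H(b+1)-H(b)$ is the expected discounted time until they merge, which is nonnegative. The remainder in this iteration vanishes by discounting or, when $\gamma=1$, because the merging time has an exponential tail. ∎

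### D. Proof of Lemma 4

*Choice of $\alpha$.* Let $(J_0,F_0)$ be given by Lemma 3 for $\varrho=0$. Put $a_0=A[F_0](0)$, which is positive by Lemma 2.

Now apply Lemma 3 with $\varrho=\alpha\rho$, and write $Z=Z(\rho)$. For $b\le2$, the value $A[F](b)$ depends only on $F(0),\dots,F(11)$. Hence
$$A[F](0)=a_0+\alpha(c_0+c_1Z),\qquad J=J_0-\alpha(c_2+c_3Z).$$
The rationals $c_1$ and $c_3$ depend only on $\gamma$, and $c_3>0$. The numbers $c_0,c_2$ are fixed rational linear combinations of $\rho(0),\dots,\rho(11)$. They are therefore $O(\varepsilon)$, uniformly in $I$ and $M$.

Set $\alpha=a_0/(1-c_0-c_1Z)$. Then $A[F](0)=\alpha$, and
$$J=\Psi(Z):=J_0-a_0\,\frac{c_2+c_3Z}{1-c_0-c_1Z}.$$
For small $\varepsilon$, the denominator lies in $[1/2,2]$ for all $Z\in[0,2\varepsilon]$, and $c_3(1-c_0)+c_1c_2>0$. So $\Psi$ is strictly decreasing there, and $a_0/2\le\alpha\le2a_0$.

For $b=1,2$ and small $\varepsilon$, Lemma 2 also gives
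$$A[F](b)+\alpha K(MR)_i(b)=A[F_0](b)+O(\varepsilon)<0 .$$
Since $A[F]$ vanishes on $b\ge3$, equation (2) shows that $r=\alpha R$ satisfies, at every backlog,
$$r_i=\big[A[F]+K(Mr)_i\big]^+ .\tag{7}$$

*Optimality equations.* Define values at the start of a frame by
$$F_{\rm filler}=T_{G_1}F,\qquad F_\emptyset=T_{G_0}F,\qquad F_i=T_{G_0}F-r_i\quad(i\in I).$$
Their average over the frame type is $T_GF-\alpha\rho=F$.

In frames without a gate, and after sending, the next type is independent of the backlog path. So the first two definitions are the required equations for frames without a gate, and sending has value $T_{G_0}F$.

After waiting, the deviations $\theta_{ij}-\frac12$ average to zero over $j$. They therefore do not change the expected cost inside the frame. By the definition of $\nu$, waiting has value
$$T_{\rm wait}F+\sum_{j\in I}M_{ij}K(F_j-F_\emptyset)=T_{\rm wait}F-K(Mr)_i .$$
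Thus
$$\text{value of sending}-\text{value of waiting}=A[F]+K(Mr)_i.\tag{8}$$
By (7), the smaller of the two values is $F_i$. We have solved the optimality equations for normal policies with running cost $b-J$.

*Verification.* Let $\tau_n$ be the first frame start at or after slot $n$. The overshoot $\tau_n-n$ has an exponential tail, uniformly in $n$. Summing the equations over frames gives, for every normal policy,
$$\mathbb E\sum_{m<\tau_n}\gamma^m(b^m-J)\ \ge\ F(0)-\mathbb E\big[\gamma^{\tau_n}F_j(b^{\tau_n})\big],\tag{9}$$
where $j$ is the type at $\tau_n$. Equality holds for the minimizing policy.

If $\gamma<1$, the last term tends to zero by polynomial growth. Lemma 1 and $F(0)=0$ give $J^*=J$. The same argument from any gate, with the first action prescribed, identifies (8) with $\Gamma$.

If $\gamma=1$, compare with a queue served only in the good slots of filler frames. For small $\varepsilon$ it has negative drift, because the block chain does. It is driven by a finite irreducible chain, so its moments are bounded uniformly in time. It dominates the backlog under every normal policy.

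Hence the last term in (9), and the expected cost between slots $n$ and $\tau_n$, are $O(1)$. Divide by $n$ and apply Lemma 1 to obtain $J^*=J$. ∎

### E. Proof of Lemma 5

Let $P_k$ be the Binomial$(9,1/10)$ probabilities, extended by zero. They are non-increasing for $k\ge0$, and $(P_2-P_3)/P_0=\kappa$.

If $b\ge3$, no good slot of $0\,x\,w_L$ finds the buffer empty. Therefore
$$K\mathbf 1_m(b)=\frac{P_{m+3-b}-P_{m+2-b}}{P_0}\qquad(b\ge3).\tag{10}$$
This equals $1$ at $b=m+3$ and $-\kappa$ at $b=m$. It is nonpositive except at $m+3$, and zero outside $[m-7,m+3]$. Also $K\mathbf 1_m(b)=0$ if $b\le2$ and $m\ge12$.

We now specify $M$ together with a bounded solution of (2). By uniqueness, that solution is $R$.

*Relays.* Use six labels $0,\dots,5$. Label $0$ has a zero row, so $R_0=\mathbf 1_0$. For $1\le m\le5$, take
$$R_m=c_m\mathbf 1_0+\zeta^m\mathbf 1_{3m},\qquad c_m=1+\zeta^mK\mathbf 1_{3m-3}(0)\in[0,2].$$
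Define the rows by $(MR)_1=\zeta R_0$ and, for $m\ge2$,
$$(MR)_m=\zeta(R_{m-1}-c_{m-1}R_0).$$
In each case $(MR)_m=\zeta^m\mathbf 1_{3m-3}$, so (10) verifies (2).

*Iteration.* Add two coordinates, $y_\circ^n=0$ and $y_*^n=\zeta^n$. Extend $B$ to $\hat B$ by $(\hat By)_\circ=0$ and $(\hat By)_*=\zeta y_*$. For each of these $d+2$ coordinates and each residue $\phi$ modulo $5$, take
$$R_{k,\phi}=\mathbf 1_0+\zeta^5\sum_{n\ge1,\ n\equiv\phi}\big(y_k^n\mathbf 1_{3n+12}+\zeta^n\mathbf 1_{3n+15}\big).\tag{11}$$
Define the row of $(k,\phi+1)$ by the linear form
$$\sum_j\hat B_{kj}(R_{j,\phi}-R_{\circ,\phi})+\kappa\zeta(R_{*,\phi}-R_{\circ,\phi})+\zeta(R_{\circ,\phi}-R_0).$$
When $\phi=0$, add
$$\zeta\big[(\hat By^0)_k+\kappa\zeta\big](R_4-c_4R_0)+\zeta(R_5-c_5R_0).$$
Every absolute row sum is at most $14\zeta=\nu/2$. Substitution gives
$$(MR)_{k,\phi+1}=\zeta^5\sum_{n\ge0,\ n\equiv\phi}\Big(\big[(\hat By^n)_k+\kappa\zeta^{n+1}\big]\mathbf 1_{3n+12}+\zeta^{n+1}\mathbf 1_{3n+15}\Big).$$

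All coefficients here are nonnegative, because $|(By^n)_k|\le\kappa\zeta^{n+1}$ for $1\le k\le d$. By (10), applying $K$ to the $n$th summand gives

- $(\hat By^n)_k$ at backlog $3n+15$;
- $\zeta^{n+1}$ at backlog $3n+18$;
- nonpositive values elsewhere, and zero outside $[3n+5,3n+18]$.

These intervals are disjoint for distinct $n\equiv\phi\pmod5$. Taking positive parts reproduces (11) for $\phi+1$. This verifies (2) and claim 1.

*Last label.* Give the remaining label $o$ a zero row. Summing (11) gives claim 2, with $Z_2=\varepsilon\zeta^5\omega^{12}/(|I|+1)$. All other contributions are explicit finite or geometric sums.

For claim 3, instead define row $o$ by $\zeta(R_{k,0}-R_{\circ,0})$. No row uses $R_o$, so the other functions are unchanged, and
$$(MR)_o=\zeta^6\sum_{n\ge1,\ 5\mid n}y_k^n\mathbf 1_{3n+12}.$$
For each such $n$, the function $K(MR)_o$ equals $\zeta^6y_k^n$ at $3n+15$ and $-\kappa\zeta^6y_k^n$ at $3n+12$. ∎

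### F. Proof of Lemma 6

*Registers.* Let the alphabet be $\{0,\dots,s-1\}$ with $s\ge2$, and put $C=s^2$. Take a small rational $\delta>0$ such that $\beta=\delta^{-3}\ge4s$. Encode a word $\xi_0\dots\xi_m$ by
$$t=\sum_{k=0}^m\xi_k\beta^{-k},\qquad w=\beta^{-m},\qquad u=tw,\qquad v=w^2 .$$
Its first symbol $\xi=\xi_0$ satisfies $0\le t-\xi\le1/4$.

If a step appends one symbol $x_1$, put $(x,\vartheta)=(x_1,1)$. If it appends $x_1x_2$, put $(x,\vartheta)=(x_1+x_2/\beta,1/\beta)$. The new registers are
$$t'=\beta(t-\xi)+xw,\quad w'=\vartheta w,\quad u'=\vartheta\big(\beta(u-\xi w)+xv\big),\quad v'=\vartheta^2v .$$
Add a register $\chi$, initially zero, with
$$\chi'=t'^2-\beta^2(t-\xi)^2=2x\beta(u-\xi w)+x^2v.\tag{12}$$

Let $X$ list these five registers and the indicators of the control states. All entries of $X$ lie in $[0,C]$. For each *rule*, meaning a pair of control state and first symbol, the update of $X$ is affine with coefficients $O(\beta)$. Implied constants depend only on the machine. Let $\iota$ be the indicator of the halting state.

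*Layers.* We perform one machine step in three layers. Each layer contains a constant entry $1$, together with the following entries.

- Layer 0 contains $X_j$ and $C-X_j$ for every $j$. It also contains $\delta(C-\chi)$ and $(1-2\iota)^+$.
- Layer 1 contains $X_j$ and $C-X_j$ for every $j$. It also contains $(t-k+\frac34)^+$ and $(t-k+\frac14)^+$ for $1\le k<s$.
- Layer 2 contains $(X_j-C\mu)^+$ and $(C-X_j-C\mu)^+$ for every $j$ and every rule. Here $\mu\in\{0,1,2\}$ counts how many of the rule's two components differ from the current ones.

In layer 1, twice the difference of the $k$th threshold pair is the indicator of $\xi\ge k$. So each $\mu$ is a linear function of layer 1.

In layer 2, only the active rule has nonzero entries. These entries give the rule's indicator and a copy of $X$. Summing the affine updates over all rules makes the next $X$ a linear function of layer 2, with coefficients $O(\beta)$.

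Each layer is therefore the positive part of a linear function of the preceding one. The coefficients are $O(1)$, except from layer 2 to layer 0, where they are $O(\beta)$.

For $j=0,1,2$, let $y^{3n+j}$ hold layer $j$ of step $n$, multiplied by $\beta^{-2n}\delta^j/C$. Its entries for the other two layers are zero. This is a rectified iteration whose dimension does not depend on $\delta$. Its matrix entries are $O(\delta)$, since $\beta\cdot\beta^{-2}\delta^{-2}=\delta$. So $\|B\|\le c$ for small $\delta$.

Number the layer 0 entries $(1-2\iota)^+$ and $\iota$ as coordinates 1 and 2. Claims 2 and 3 follow.

*Total mass.* In every layer, the constant entry and the complementary pairs sum to $E=1+C\dim X$. The threshold entries in layer 1 sum to
$$\sum_{k=1}^{\xi}(2t-2k+1)=t^2-(t-\xi)^2 .$$
Using subscripts for machine steps, we obtain
$$C\sum_{n\ge0}|y^n|=\sum_{n\ge0}\beta^{-2n}\Big[E(1+\delta+\delta^2)+\delta C+1-\iota_n+\delta\big(t_n^2-\chi_n-(t_n-\xi_n)^2\big)\Big].$$
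By (12), $(t_n-\xi_n)^2=\beta^{-2}(t_{n+1}^2-\chi_{n+1})$. The last term thus telescopes to $\delta t_0^2$. Set
$$\Sigma_0=\frac1C\left(\frac{E(1+\delta+\delta^2)+\delta C+1}{1-\beta^{-2}}+\delta t_0^2\right).$$
Then $\Sigma_0-\sum_n|y^n|=C^{-1}\sum_n\beta^{-2n}\iota_n$, which proves claim 1. ∎

### G. Proof of Proposition 1

Multiplying $B$ or $y^0$ by a positive constant does not change the signs of $By^n$. Scale both to meet the hypotheses of Lemma 5. Then apply Lemma 5.1 and Lemma 4.2. ∎

### H. Proofs of Propositions 2 and 3

Fix a queue machine with an undecidable halting problem. This fixes $d$, and hence $I$, $\zeta$, and a bound on the number of channel states.

Apply Lemma 6 with $c=\omega^3\kappa\zeta$. Then apply Lemma 5 to the matrix $\omega^{-3}B$, whose iterates are $\omega^{-3n}y^n$. The resulting channel has
$$Z(\rho)=Z_1+Z_2\sum_n|y^n| .$$

Compute the rational number $\bar J=\Psi(Z_1+Z_2\Sigma_0)$. The argument of $\Psi$ lies between $Z(\rho)$ and $Z(\rho)+\varepsilon$, so it is in $[0,2\varepsilon]$. Lemmas 4.1 and 6.1 give $J^*\ge\bar J$, with equality exactly when the machine never halts. This proves Proposition 2.

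For Proposition 3, use the second matrix of Lemma 5.3 with $k=2$, and let $h=o$. If the machine never halts, Lemmas 4.2 and 6.3 give $\Gamma(b,o)\le0$ for all $b\ge1$. All three properties then hold.

If the machine halts, then $y_2^n>0$ for all large multiples $n$ of $15$. So $\Gamma(\cdot,o)$ takes both strict signs infinitely often, and all three properties fail. ∎

### I. Proof of Proposition 4

The MDP has $O(N_bN_h)$ states, where $N_h$ is the number of channel states. Linear programming solves it in time polynomial in $N_b$ and the input length. This gives membership in EXPTIME.

For hardness, fix a language in EXPTIME. There is a queue machine that never halts on non-members and halts on members of length $m$ within $n=2^{{\rm poly}(m)}$ steps. Construct its channel, in polynomial time, as in the proof of Proposition 2. Put
$$b=9n+12,\qquad h=(1,3n\bmod5).$$
By Lemmas 4.2, 5.1, and 6.2, the gap $\Gamma(b,h)$ for the unbounded buffer is negative exactly on members. Its absolute value is at least $2^{-C_1n}$, for a constant $C_1$.

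Starting from backlog $b$, the finite and unbounded systems coincide for $N_b-b$ slots. In either system, the discounted cost of all later slots is $O(N_b\gamma^{N_b-b})$ under every policy. Their action gaps therefore differ by $O(N_b\gamma^{N_b-b})$.

Taking $N_b=C_2n$ for a large integer constant $C_2$ preserves the sign. Both $b$ and $N_b$ have polynomially many bits, which proves hardness.

Finally, the time hierarchy theorem gives a language decidable in time $2^{O(m)}$ but not in time $2^m{\rm poly}(m)$. For this language the reduction has $N_b\le2^{C_3m}$. The last claim follows with $c=1/C_3$. ∎
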